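\documentclass[a4paper, pra, aps, twocolumn, 10pt]{revtex4-2}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\p}{\pmb{\phi}}

\begin{document}

\title{Anti-concentration of Pauli observables from a sum rule and a reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nemkov showed that in models of the three main sources of barren plateaus, the regions where two Pauli observables are non-zero are essentially independent. We give a short, self-contained proof of this theorem. It uses the expansion of a pure state in Pauli strings and the reflection $(Q+R)/\sqrt2$, which exchanges two anticommuting strings. Together they yield one formula that covers both random stabilizer states and unitary 4-designs, with exact values for any number of qubits. The proof needs no Weingarten calculus, no representation theory, and no description of the orbits of the Clifford group.
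\end{abstract}
\maketitle

\section*{Introduction}
The loss function of a variational quantum algorithm (VQA) often has a barren plateau (BP), meaning that it is nearly constant outside an exponentially small part of the parameter space \cite{McClean2018, Larocca2024}. Building on \cite{Nemkov2024}, Nemkov \cite{Nemkov2025} studied how these small regions are placed for different Pauli terms of the observable. He considered BPs caused by non-locality, entanglement, and expressivity. In each case a single term occupies a fraction of order $2^{-n}$ of the landscape, while two terms overlap on a fraction $O(4^{-n})$. This is called anti-concentration of Pauli observables.

The non-local case is immediate. For the other two, Ref.~\cite{Nemkov2025} counts orbits of subsets of the Clifford group and applies fourth-order Weingarten calculus. The shortest alternative known to us also has two separate parts, each resting on its own structural theorem. For stabilizer states, one counts pairs of stabilizers and invokes Pauli 2-mixing \cite{Webb2015}, the fact that a random Clifford sends a pair of Pauli strings to a uniformly random pair with the same commutation relation. For 4-designs, one identifies the fourth moment of a Haar-random state with the normalized projector on the symmetric subspace, and sums over the 24 permutations (see e.g.\ \cite[App.~B.14]{Cho2025}). Both cases also follow from the decomposition of the fourth tensor power of the Clifford group \cite{Zhu2016}, which shows that the fourth moments of a Clifford orbit depend on a single parameter.

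In this paper, we replace these theorems by one direct computation, whose ingredients are known and take a line each to verify. The sum rule \eqref{sum rule} is the Fourier self-duality of Gross, Nezami and Walter \cite{Gross2021}, and its summation over a subgroup of Pauli strings appears in \cite[Thm.~3.1]{Grewal2023}. The reflection \eqref{reflection} acts on Pauli strings as a symplectic transvection, a tool used for approximate designs in \cite{Tan2020, Singal2021}. Step \eqref{isotropy} is the classical use of rotation invariance to relate Haar moments \cite{Hiai2000}. The resulting moments can also be obtained by the methods above, so our contribution is the derivation. It rests on the observation that a single reflection already exchanges a given string with a quarter of all strings while preserving a second one, and that the sum rule evaluates the sum over this quarter.

\section*{VQA}
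Consider $n$ qubits and put $N=2^n$. A parameterized circuit $U(\p)$ takes a pure initial state $\rho$ to the output state $\psi=U(\p)\rho\,U^\dagger(\p)$. Each of the $N^2$ Pauli strings $P\in\{I,X,Y,Z\}^{\otimes n}$ defines a loss function
\begin{align}
    L_P=\tr \psi P \ .
\end{align}

As in \cite{Nemkov2025}, $\rho$ is a stabilizer state, and the circuit is made of fixed Clifford gates and Pauli rotations with independent angles. At the Clifford points $\p_c$, where all angles are multiples of $\pi/2$, the circuit is a Clifford operator and $L_P\in\{0,\pm1\}$. Thus $\E_{\p_c}[L_P^2]$ is the fraction of Clifford points at which $L_P\ne0$. For non-constant $L_P$ this fraction is also the variance of the loss \cite{Letcher2023, Nemkov2024}, a fact we use only for interpretation.

For two strings define the sign $s_{RT}=\pm1$ by $RT=s_{RT}TR$. We will use that $\tr RT=N\delta_{RT}$, and that any $T\neq I$ commutes with exactly half of all strings, so that
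\begin{align}
    \sum_R s_{RT}=0 \qquad (T\ne I)\ . \label{half}
\end{align}

\section*{Statistical model of barren plateaus}
We recall the models of \cite{Nemkov2025}. In the first two, the circuit is an arbitrary one of the above form.

\subsection*{Non-locality}
The observables are independent, uniformly random Pauli strings.

\subsection*{Entanglement}
The initial state is $\rho=\C\rho_0\C^\dagger$, where $\rho_0=(|0\rangle\langle0|)^{\otimes n}$ and $\C$ is a uniformly random Clifford operator.

\subsection*{Expressivity}
In the statistical version, $U(\p_c)$ is uniform on the Clifford group when $\p_c$, and possibly the circuit itself, are drawn at random. In the conventional version, $U(\p)$ is a unitary 4-design: polynomials of degree four in $U$ and degree four in $\overline U$ have the same average over $\p$ as over the Haar measure. For this version we allow any circuit and any pure $\rho$.

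\section*{Anti-concentration of Pauli observables}
The overlap of two Pauli observables is measured by the discrete and continuous correlators
\begin{align}
    A_{P,Q}=\E_{\p_c}[L_P^2L_Q^2]\ ,\qquad A'_{P,Q}=\E_{\p}[L_P^2L_Q^2]\ .
\end{align}
The first is the fraction of Clifford points at which both losses are non-zero. We prove the theorem of \cite{Nemkov2025} in the following form. In (ii) and (iii), $P$ and $Q$ are any two distinct non-identity strings.

(i) In the non-locality model, $\E[A_{P,Q}]=4^{-n}$.

(ii) In the entanglement model and in the statistical expressivity model,
\begin{align}
    \E[A_{P,Q}]=
    \begin{cases}
    \dfrac{2}{(N+1)(N+2)}\ , & PQ=QP\ ,\\[2mm]
    0\ , & PQ=-QP\ .
    \end{cases} \label{result stab}
\end{align}

(iii) For a 4-design, $A'_{P,Q}=4^{-n}(1+O(2^{-n}))$. More precisely,
\begin{align}
    A'_{P,Q}=
    \begin{cases}
    \dfrac{N+6}{(N+1)(N+2)(N+3)}\ , & PQ=QP\ ,\\[3mm]
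    \dfrac{1}{(N+1)(N+3)}\ , & PQ=-QP\ .
    \end{cases} \label{result haar}
\end{align}

By Markov's inequality, (i) and (ii) give, for every $\epsilon>0$,
\begin{align}
    \Pr\left[A_{P,Q}\ge 2^{\epsilon n}\,4^{-n}\right]\le 2\cdot2^{-\epsilon n}\ ,
\end{align}
so anti-concentration holds with probability exponentially close to one.

\subsection*{Non-locality}
Expanding in Pauli strings gives $\psi=N^{-1}\sum_R L_R R$ and $T\psi T=N^{-1}\sum_R s_{RT}L_R R$. Since $\psi$ is pure, $\tr(\psi\, T\psi T)=L_T^2$. Hence every string $T$ satisfies the sum rule
\begin{align}
    \sum_R s_{RT}\,L_R^2=N L_T^2\ . \label{sum rule}
\end{align}
For $T=I$ it says that $L_R^2$ averages to $1/N$ over all strings $R$, at every point $\p$. The average over independent $P$ and $Q$ factorizes, as in \cite{Nemkov2025}, and this proves (i).

\subsection*{Clifford-invariant states}
Let $\psi$ be any random pure state whose distribution is invariant under Clifford operators. We claim that for distinct non-identity strings $P,Q$, with $s=s_{PQ}$,
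\begin{align}
    \E[L_P^2]&=\frac1{N+1}\ , \label{second}\\
    \E[L_P^2L_Q^2]&=\frac{\E[L_P^2]+s\,\E[L_P^4]}{N+1+s}\ . \label{main}
\end{align}

Let $R$ be a string that anticommutes with $Q$. Then $H=(Q+R)/\sqrt2$ is Hermitian and $H^2=I$. For any string $T$ we have $HTH=\frac12T(s_{TQ}Q+s_{TR}R)(Q+R)$, that is,
\begin{align}
    HTH=\begin{cases}
    \pm T\ , & s_{TQ}=s_{TR}\ ,\\
    \pm TQR\ , & s_{TQ}\ne s_{TR}\ .
    \end{cases} \label{reflection}
\end{align}
So $H$ is a Clifford operator, and $H\psi H$ has the same distribution as $\psi$. Passing from $\psi$ to $H\psi H$ turns $L_Q^2$ into $L_R^2$, and leaves $L_P^2$ unchanged if $s_{RP}=s$.

In particular, $\E[L_Q^2]=\E[L_R^2]$ whenever $s_{RQ}=-1$. Multiply this equality by $1-s_{RQ}$ and sum over all $R$. By \eqref{half} and \eqref{sum rule},
\begin{align}
    N^2\,\E[L_Q^2]=N\left(1-\E[L_Q^2]\right)\ , \label{first sum}
\end{align}
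which is \eqref{second} for an arbitrary non-identity string.

Now do the same for $F(R)=\E[L_P^2L_R^2]$. The reflection shows that $F(Q)=F(R)$ whenever $s_{RQ}=-1$ and $s_{RP}=s$, i.e.\ whenever the weight
\begin{multline}
    w_R=(1-s_{RQ})(1+s\,s_{RP})\\
    =1+s\,s_{RP}-s_{RQ}-s\,s_{RQ'}
\end{multline}
is non-zero. Here $Q'$ is the string proportional to $PQ$. None of $P,Q,Q'$ is the identity, so $\sum_Rw_R=N^2$ by \eqref{half}. Applying \eqref{sum rule} to each of the four terms of $w_R$ gives
\begin{multline}
    N^2F(Q)=\sum_R w_RF(R)\\
    =N\left[F(I)+sF(P)-F(Q)-sF(Q')\right]\ , \label{second sum}
\end{multline}
or
\begin{align}
    (N+1)F(Q)+sF(Q')=F(I)+sF(P)\ . \label{linear}
\end{align}
The pair $P,Q'$ satisfies the same assumptions with the same sign $s$, and $PQ'\propto Q$. So \eqref{linear} also holds with $Q$ and $Q'$ interchanged. Subtracting the two equations gives $F(Q')=F(Q)$, and \eqref{linear} becomes \eqref{main}.

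It remains to find $\E[L_P^4]$ in each model.

\subsection*{Entanglement}
Average over both the initial state and the Clifford point. The product $U(\p_c)\C$ is a uniformly random Clifford operator, so the output is a Clifford-invariant random stabilizer state. Since $L_P\in\{0,\pm1\}$, we have $L_P^4=L_P^2$. Equations \eqref{second} and \eqref{main} then give
\begin{align}
    \E[A_{P,Q}]=\frac{1+s}{(N+1)(N+1+s)}\ ,
\end{align}
which is \eqref{result stab}. For $s=1$ this equals the expression $\frac{2^n-1}{4^n-1}\frac{2^n-2}{2^{2n-1}-2}$ found in \cite{Nemkov2025}.

\subsection*{Expressivity}
In the statistical version the output is again a Clifford-invariant random stabilizer state, so the same computation applies. This completes (ii).

For a 4-design, we may replace $U(\p)$ by a Haar-random unitary when averaging $L_P^2L_Q^2$. The distribution of $\psi$ is then invariant under all unitaries. Pick a string $R$ that anticommutes with $P$. The operators $P$, $R$ and $(P\pm R)/\sqrt2$ are Hermitian, traceless and square to $I$, so they are unitarily equivalent. Their expectation values therefore have a common fourth moment $m$, and
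\begin{multline}
    2m=\tfrac14\,\E\left[(L_P+L_R)^4+(L_P-L_R)^4\right]\\
    =m+3\,\E[L_P^2L_R^2]\ . \label{isotropy}
\end{multline}
By \eqref{main} with $s=-1$, this reads $m=\frac3N\left(\frac1{N+1}-m\right)$. Hence $m=\frac{3}{(N+1)(N+3)}$, and \eqref{main} gives
\begin{align}
    A'_{P,Q}=\frac{N+3+3s}{(N+1)(N+3)(N+1+s)}\ .
\end{align}
This is \eqref{result haar}, and the proof is complete.

\section*{Conclusion}
We have derived anti-concentration in all three BP scenarios of \cite{Nemkov2025} from the sum rule \eqref{sum rule} and the reflection \eqref{reflection}. Random stabilizer states and 4-designs obey the same formula \eqref{main}, and differ only in the value of $\E[L_P^4]$.

The argument also shows where the scale $4^{-n}$ comes from. The squared losses of all strings add up to at most $N$, and a given string can be exchanged with a constant fraction of the $N^2$ strings. If only this scale is needed, the proof can stop early. Using $\sum_RL_R^2=N\tr\psi^2\le N$ in place of the sum rule, Eq.~\eqref{first sum} becomes $\E[L_P^2]\le2/N$. Since $0\le w_R\le4$, the first line of \eqref{second sum} then gives
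\begin{align}
    \E[L_P^2L_Q^2]\le\frac4N\,\E[L_P^2]\le 8\cdot4^{-n}\ .
\end{align}
This bound holds for every Clifford-invariant random state, pure or mixed. We do not address the question, raised in \cite{Nemkov2025}, of whether circuits that are only 2-designs anti-concentrate.

\end{document}
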